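\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mdframed}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{Hess}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Desc}{Descent}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\mR}{\mathbb R}
\newcommand{\Tan}{\mathrm T}
\newcommand{\PT}{\mathrm P}

\begin{document}

\title{Nonsmooth Derivative-Free Optimization on Riemannian Manifolds at Nearly the Rate of Cubic Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic derivative-free method is given for minimizing $f=h\circ F$ on a complete $n$-dimensional Riemannian manifold. Here $h$ is an arbitrary known Lipschitz function of $m$ variables, $F$ is an unknown map with Lipschitz Hessian, and only the scalar $f$ is observed. For every $\gamma>0$, the method finds an $(\epsilon,\epsilon)$-Goldstein stationary point with $\mathrm{poly}(n,m)\,\epsilon^{-3/2-\gamma}$ evaluations. A lower bound for randomized algorithms shows that the least possible degree of the polynomial in $m$ is $\log_3(1/\gamma)+\mathcal O(1)$. Hence the exponent $3/2$ of smooth cubic regularization is the infimum of the achievable exponents, and it is not attained. It is attained, up to logarithms, when $F$ is observed or when $h$ is the maximum function. All bounds count function evaluations, not arithmetic operations.
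\end{abstract}

\section{Introduction}

This paper studies how many function values are needed to find a stationary point of the nonsmooth and nonconvex problem
\begin{equation}\label{eq:main}
\min_{p\in\cM} f(p):=h(F(p)),
\end{equation}
where $\cM$ is a complete Riemannian manifold of dimension $n$, $h\colon\mR^m\to\mR$ is a known Lipschitz function, and $F\colon\cM\to\mR^m$ is an unknown map whose components have Lipschitz Hessians. An evaluation returns the single number $f(p)$. It returns neither a subgradient nor the vector $F(p)$.

Examples include maxima and max--min combinations of smooth functions, norms of smooth residuals, and any ordered eigenvalue of a smooth symmetric matrix function. Unknown parameters of $h$, such as the bounded weights of a ReLU network, can be treated as constant components of $F$.

We first recall what is known for $\cM=\mR^n$. For a smooth objective with Lipschitz Hessian, cubic regularization finds a gradient of norm at most $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations \cite{NP}. This rate is optimal in high dimension \cite{CDHS}, and it survives when derivatives are replaced by finite differences \cite{CGT12}.

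For a Lipschitz objective, the usual target is a $(\delta,\epsilon)$-stationary point in the sense of Goldstein \cite{Gold}. Randomized methods find one with $\mathcal O(n\delta^{-1}\epsilon^{-3})$ function values \cite{KS}. For weakly convex functions, $\tilde{\mathcal O}(n\delta^{-1}\epsilon^{-1})$ values and gradients suffice \cite{DDLPY}. Two barriers are known for general Lipschitz functions. In high dimension, even randomized methods need $\Omega(n\delta^{-1}\epsilon^{-1})$ values \cite{XY}, which is of order $\epsilon^{-2}$ when $\delta=\epsilon$. Deterministic methods need a number of queries exponential in the dimension \cite{DY,Korn}.

Work on the composite form \eqref{eq:main} usually assumes access to $F$. When $F$ is observed, has a Lipschitz Jacobian, and $h$ is convex, derivative-free trust-region methods need $\tilde{\mathcal O}(\epsilon^{-2})$ evaluations, times a polynomial in the dimensions \cite{GYY,GJV,DG}. Manifold sampling \cite{LMZ} gives asymptotic convergence for piecewise smooth $h$. For convex $h$, the rate $\epsilon^{-3/2}$ is known when two derivatives of $F$ are supplied \cite{CGT20}. The higher-order cutting-plane models of \cite{GU} do not need all of $F$, but they need the derivatives of an active piece.

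{\bf Related works on manifolds:} Cubic regularization on complete manifolds was analyzed in \cite{ABBC}. Louzeiro, Silva, Yuan and Zhang \cite{LSYZ} made it derivative-free while keeping the $\mathcal O(\epsilon^{-3/2})$ iteration bound; see \cite{TMG} for finite-difference gradient methods. For Lipschitz objectives, Sahinoglu, Sun and Shahrampour \cite{SSS} adapted Goldstein stationarity to manifolds and gave randomized first- and zeroth-order methods with rate $\delta^{-1}\epsilon^{-3}$. The paper \cite{LSYZ} ends by proposing a ``subdifferential-free'' counterpart of its method for nondifferentiable objectives. That proposal is our starting point. We ask whether such a method can stay deterministic, polynomial in the dimension, and as fast as cubic regularization.

{\bf Our contributions:} For problem \eqref{eq:main} we answer this question in terms of evaluation complexity. Take $\delta=\epsilon$ and fix the regularity constants.
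\begin{enumerate}
\item[(i)] For every $\gamma\in(0,1/3]$, a deterministic algorithm finds a stationary point with
\[
m^{\log_3(1/\gamma)+6}\;\mathrm{poly}(n,\log\epsilon^{-1})\;\epsilon^{-3/2-\gamma}
\]
values of $f$ (Theorem~\ref{thm:upper}). No convexity or piecewise structure of $h$ is needed. For convex $h$, the exponent $3/2+\gamma$ also holds for the criticality measure used in \cite{GYY,GJV,DG}.
\item[(ii)] In a bound of this form, the degree in $m$ cannot be below $\log_3(1/\gamma)-3$, even for randomized algorithms that see subgradients (Theorem~\ref{thm:lower}). In particular, no bound $\mathrm{poly}(n,m,\log\epsilon^{-1})\,\epsilon^{-3/2}$ is possible.
\item[(iii)] Such a bound does hold if $F$ is observed, or if $F$ is hidden and $h$ is the maximum function (Proposition~\ref{prop:attained}).
\end{enumerate}
To our knowledge, (i) is the first bound for \eqref{eq:main} with hidden $F$ that is polynomial in $n,m$ and below $\epsilon^{-2}$. For general $h$ it also appears to be the first deterministic polynomial bound of any kind. The method manipulates exponentially large sets of models between evaluations, so it is not offered as a practical solver.

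The idea is as follows. On a ball of radius $r$, the function $f$ is described to accuracy $r^3$ by few bits, namely the rounded Taylor coefficients of $F$. We do not try to recover them. We minimize a penalized median of all models consistent with the data. If the true function can still be decreased from that minimizer over a distance of order $r^3$, then the median is wrong somewhere, and half of the models can be discarded. A step of length $r$ thus reduces to polynomially many steps of length about $r^3$. Iterating this reduction produces the logarithm to base $3$.

Several ingredients are borrowed. Halving is a classical device of learning theory \cite{Lit}, and it was applied to total search problems with succinct black boxes in \cite{KNY}. The distance penalty is that of Ekeland's principle \cite{Eke}. Searching for a Goldstein descent direction by bisection and cutting planes is due to \cite{DDLPY}, where the cuts come from gradients. The lower bound uses a hidden chain as in \cite{CDHS}, and a hierarchy that reuses coordinates appears in \cite{Wu}. The new parts are the recursion over radii, the deterministic cut from function values (Lemma~\ref{lem:cert}), and the proof that the cost of the recursion is unavoidable.

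Section 2 fixes notation. Section 3 presents the method, and Section 4 proves the upper and lower bounds. Section 5 constructs the procedure used at the smallest radius. Section 6 concludes.

\section{Preliminary}

All manifolds are smooth, connected and complete. We write $d$ for the distance, $B(p,r)$ for the closed ball, and $\PT_v$ for parallel transport along $t\mapsto\exp_p(tv)$ from $t=0$ to $t=1$. By the Hopf--Rinow theorem, $B(p,r)$ is compact and equals $\{\exp_pv:\|v\|\le r\}$. The norm of the curvature tensor $\mathrm{Rm}$ is the supremum of $\|\mathrm{Rm}(u,v)w\|$ over unit vectors. The letter $C$ denotes absolute constants.

A twice differentiable function $\psi\colon\cM\to\mR$ has an \emph{$L$-Lipschitz Hessian} if
\[
\|\PT_v^{-1}\circ\hess\psi(\exp_pv)\circ\PT_v-\hess\psi(p)\|\le L\|v\|\quad\text{for all }(p,v)\in\Tan\cM .
\]

\begin{lemma}[{\cite[Proposition 2]{ABBC}}]\label{lem:taylor}
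If $\psi$ has an $L$-Lipschitz Hessian, then for all $(p,v)\in\Tan\cM$,
\[
\Big|\psi(\exp_pv)-\psi(p)-\langle\grad\psi(p),v\rangle-\tfrac12\langle\hess\psi(p)[v],v\rangle\Big|\le\tfrac L6\|v\|^3 .
\]
\end{lemma}

\begin{definition}[cf.\ \cite{Gold,SSS}]
For a locally Lipschitz $f$, let $\partial_\delta f(p)$ be the closed convex hull of the vectors $\PT_v^{-1}\grad f(\exp_pv)$ such that $\|v\|\le\delta$ and $f$ is differentiable at $\exp_pv$. The point $p$ is $(\delta,\epsilon)$-stationary if $\partial_\delta f(p)$ contains a vector of norm at most $\epsilon$.
\end{definition}

\begin{lemma}\label{lem:jacobi}
If $\|\mathrm{Rm}\|\le\kappa$ on $B(p,\|v\|)$ and $\kappa\|v\|^2\le1$, then $\|\PT_v^{-1}\circ\mathrm D\exp_p(v)-I\|\le\kappa\|v\|^2$.
\end{lemma}
\begin{proof}
By the Jacobi equation in a parallel frame, $\PT_v^{-1}\circ\mathrm D\exp_p(v)=Y(1)$, where
\[
Y(t)=tI-\int_0^t(t-s)A(s)Y(s)\,ds,\qquad\|A(s)\|\le\kappa\|v\|^2\le1 .
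\]
This gives first $\max_{[0,1]}\|Y\|\le2$ and then $\|Y(1)-I\|\le\kappa\|v\|^2$.
\end{proof}

The \emph{median} of a finite nonempty set $\cH$ of functions is the function $\mu$ whose value at $y$ is the $\lceil|\cH|/2\rceil$-th smallest of the numbers $g(y)$, $g\in\cH$. It inherits continuity and any common Lipschitz constant from $\cH$. Given a tolerance $\omega$, we call $y$ a \emph{mismatch} if $|f(y)-\mu(y)|>\omega$. To \emph{update $\cH$ at $y$} means to evaluate $f(y)$ and delete every $g$ with $|g(y)-f(y)|>\omega$.

\begin{lemma}\label{lem:halving}
Suppose that some $g^*\in\cH$ satisfies $|g^*-f|\le\omega$ on a set that contains all update points. Then $g^*$ is never deleted, and an update point is never a mismatch afterwards. At most $\log_2|\cH|$ updates occur at mismatches, where $|\cH|$ is the initial size.
\end{lemma}
\begin{proof}
The first two claims are immediate. After an update at a mismatch $y$, all surviving values $g(y)$ lie strictly on one side of the old median. Hence at most half of $\cH$ survives.
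\end{proof}

We also use two classical facts. A closed half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume \cite{Gru}. A real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space \cite{McS}.

\section{The Riemannian Median-Model Method}

Fix $p_0\in\cM$ and $\delta,\epsilon\in(0,1]$. An algorithm knows $\cM$, $h$ and the constants $\Delta$, $L$, $G$ below, and it learns about $F$ only through exact values of $f$.

\begin{assumption}\label{A1}
The function $h$ is $1$-Lipschitz for $\|\cdot\|_\infty$, and $f(p_0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}\label{A2}
There are $L,G\ge1$ such that each component $F_i$ has an $L$-Lipschitz Hessian, $|F_i(p_0)|\le G$, and
\[
\|\grad F_i\|,\ \|\hess F_i\|,\ \|\mathrm{Rm}\|\le G\quad\text{on }\Omega:=B(p_0,8\Delta/\epsilon+2).
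\]
\end{assumption}

\begin{remark}
Any other Lipschitz constant of $h$ can be moved into $F$ by scaling. A finite $G$ always exists because $\Omega$ is compact.
\end{remark}

The bounds depend on the two quantities
\begin{equation}\label{eq:Tkappa}
T:=\frac{\Delta\sqrt L}{\epsilon^{3/2}},\qquad\kappa:=\frac{8LG(1+\Delta)}{\delta\epsilon^3}.
\end{equation}
The first is the order of the iteration count of smooth cubic regularization. The second will enter only through an arbitrarily small power.

We work in \emph{normalized units}. Put $\rho=\sqrt{\epsilon/L}$, divide distances by $\rho$, divide $f$ and $F$ by $\epsilon\rho$, and rescale $h$ accordingly. Then $L=\epsilon=1$, the initial gap is at most $T$, and $\Omega\supset B(p_0,8T+2)$. In the original units $|F_i|\le8G(1+\Delta)/\epsilon$ on $\Omega$. Hence in normalized units
\begin{equation}\label{eq:norm}
\delta\ge1/\kappa,\qquad |F_i|,\ \|\grad F_i\|,\ \|\hess F_i\|,\ \|\mathrm{Rm}\|\le\kappa\quad\text{on }\Omega .
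\end{equation}
These units are used in the rest of this section and in Section 5.

Call $h\circ\tilde F$ \emph{admissible} if $\tilde F$ satisfies Assumption~\ref{A2} with the same constants as $F$. Along a curve in $\Omega$, an admissible function varies by at most $\kappa$ times the length of the curve.

\begin{lemma}\label{lem:net}
Let $0<r\le1$ and $B(p,r)\subset\Omega$. There is a set $\cH(p,r)$ of admissible functions, independent of $F$, with
\[
\log_2|\cH(p,r)|\le3mn^2\log_2(9n\kappa/r^3),
\]
such that every admissible function is uniformly within $r^3$ of one of its members on $B(p,r)$.
\end{lemma}
\begin{proof}
In an orthonormal basis, the values, gradients and Hessians of the $\tilde F_i$ at $p$ form at most $3mn^2$ numbers in $[-\kappa,\kappa]$. Partition this cube into cells of side at most $r^3/(4n)$. From each cell that contains the data of some $\tilde F$, select one such map.

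For two maps in the same cell, the Taylor polynomials of corresponding components differ on $\|v\|\le r$ by at most $(1+\sqrt n+n/2)\,r^3/(4n)\le5r^3/8$. Lemma~\ref{lem:taylor} adds at most $r^3/3$. Since $h$ is $1$-Lipschitz, the claim follows.
\end{proof}

Given an integer $J\ge1$, define
\begin{equation}\label{eq:par}
\beta=\frac1{8J},\qquad\theta_j=\frac14-j\beta,\qquad r_0=\frac1{16\kappa},\qquad r_j=\beta\,r_{j-1}^{1/3}\quad(1\le j\le J).
\end{equation}
Then $\theta_0=1/4$, $\theta_J=1/8$, and $\beta^{3/2}r_0^{3^{-j}}\le r_j\le\beta$ for $j\ge1$. A \emph{$j$-step from $p$} is a point $z$ with
\[
f(z)\le f(p)-\theta_j\max\{r_j,d(p,z)\}.
\]

\begin{mdframed}
\textbf{Algorithm 1: Median-model method}\\[0.2cm]
\textbf{Step 0.} Choose $J\ge1$, define the parameters \eqref{eq:par}, and set $k=0$.\\
\textbf{Step 1.} Set $p_{k+1}=\Desc_J(p_k)$ and $k:=k+1$, and repeat Step 1.\\[0.2cm]
For $j\ge1$, the procedure $\Desc_j(p)$ is the following.\\
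\textbf{Step 1.1.} Set $\cH=\cH(p,r_j)$ and $\omega=r_j^3$. Update $\cH$ at $p$.\\
\textbf{Step 1.2.} Let $\mu$ be the median of $\cH$, and let $y$ minimize $\mu+\theta_j\,d(p,\cdot)$ on $B(p,r_j)$. Evaluate $f(y)$. If $y$ is a mismatch, update $\cH$ at $y$ and repeat Step 1.2.\\
\textbf{Step 1.3.} Set $z=\Desc_{j-1}(y)$. If $d(p,z)>r_j$, return $z$. Otherwise update $\cH$ at $z$ and go to Step 1.2.\\[0.2cm]
The procedure $\Desc_0$ is Algorithm 2 in Section 5. When it declares its argument stationary, the whole method stops and outputs that point.
\end{mdframed}

Put $\ell=\ln(Jn\kappa)$ and $E=Cmn^2\ell^2$, with $C$ large enough that $1+\log_2|\cH(p,r_j)|\le E$ for all $j$. The following result is proved in Section 5, which does not use Section 4.

\begin{proposition}\label{prop:base}
Let $B(p,1)\subset\Omega$. With at most $Q_0:=CE^3$ evaluations, $\Desc_0(p)$ either returns a $0$-step from $p$ or correctly declares that $p$ is $(\delta,1)$-stationary.
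\end{proposition}

The next theorem shows that the recursion is well defined.

\begin{theorem}\label{thm:well}
Let $0\le j\le J$ and $B(p,1+j\beta)\subset\Omega$. With at most $Q_j:=(4E)^jQ_0$ evaluations, $\Desc_j(p)$ either returns a $j$-step from $p$ or stops the method at a $(\delta,1)$-stationary point of $B(p,j\beta)$.
\end{theorem}
\begin{proof}
The case $j=0$ is Proposition~\ref{prop:base}. Let $j\ge1$ and consider an execution of Step 1.3. Since $d(p,y)\le r_j\le\beta$, the induction hypothesis applies at $y$. Suppose that the method does not stop. Since $\theta_{j-1}=\theta_j+\beta$,
\[
f(z)\le f(y)-\theta_j\,d(y,z)-\beta r_{j-1}.
\]
Let $A=\mu(y)+\theta_jd(p,y)$ be the minimum found in Step 1.2. The point $y$ is not a mismatch, and $\beta r_{j-1}=\omega/\beta^2>2\omega$. Hence the triangle inequality gives
\begin{equation}\label{eq:ekeland}
f(z)+\theta_jd(p,z)\le f(y)+\theta_jd(p,y)-\beta r_{j-1}<A-\omega .
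\end{equation}
Also $A\le\mu(p)\le f(p)+\omega$, by the update in Step 1.1.

If $d(p,z)>r_j$, then \eqref{eq:ekeland} shows that $z$ is a $j$-step from $p$. Otherwise $A\le\mu(z)+\theta_jd(p,z)$, so \eqref{eq:ekeland} gives $f(z)<\mu(z)-\omega$, and $z$ is a mismatch.

Thus every return to Step 1.2 follows an update at a mismatch. By Lemmas~\ref{lem:halving} and~\ref{lem:net}, that step is executed at most $E$ times. The total cost is at most $1+E(Q_{j-1}+2)\le4EQ_{j-1}$.
\end{proof}

\section{Worst-Case Evaluation Complexity Analysis}

The theorems, corollaries and proposition of this section are stated in the original units.

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{A1} and~\ref{A2}, for every integer $J\ge1$, Algorithm 1 outputs a $(\delta,\epsilon)$-stationary point after at most
\[
(1+T)\;\kappa^{3^{-J}}\,\big(Cmn^2\ln^2(Jn\kappa)\big)^{J+3}
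\]
evaluations of $f$, where $T$ and $\kappa$ are given in \eqref{eq:Tkappa}. For $J=\lceil\log_3\ln\kappa\rceil$, this is $(1+T)(mn\ln\kappa)^{\mathcal O(\ln\ln\kappa)}$.
\end{theorem}
\begin{proof}
Use normalized units. If the first $k$ calls in Step 1 return $J$-steps, then
\[
\tfrac18\sum_{i<k}\max\{r_J,d(p_i,p_{i+1})\}\le f(p_0)-f(p_k)\le T .
\]
Hence $d(p_0,p_k)\le8T$, so Theorem~\ref{thm:well} applies to the next call. Moreover,
\[
k\le8T/r_J\le8T(8J)^{3/2}(16\kappa)^{3^{-J}}.
\]
The method therefore stops after at most $1+8T/r_J$ calls, each of cost at most $C4^JE^{J+3}$.
\end{proof}

For convex $h$, the usual criticality measure of composite optimization is
\[
\Psi(p):=f(p)-\min_{\|v\|\le1}h\big(F(p)+\mathrm DF(p)[v]\big).
\]
The method makes it small without ever seeing $F$ or $\mathrm DF$.

\begin{corollary}
If $h$ is convex and $\delta=\epsilon/(3G)$, then the output $p$ in Theorem~\ref{thm:upper} satisfies $\Psi(p)\le2\epsilon$.
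\end{corollary}
\begin{proof}
The preceding proofs give $d(p_0,p)\le8\Delta/\epsilon+1$, so $B(p,\delta)\subset\Omega$. Let $f$ be differentiable at $q=\exp_pw$ with $\|w\|\le\delta$. Take $\lambda\in\partial h(F(q))$, so that $\|\lambda\|_1\le1$. The function $f-\langle\lambda,F\rangle$ has a minimum at $q$, and therefore $\grad f(q)=\sum_i\lambda_i\grad F_i(q)$. For $g=\PT_w^{-1}\grad f(q)$ and $\|v\|\le1$, we get
\[
h\big(F(p)+\mathrm DF(p)[v]\big)\ge f(q)+\langle\lambda,F(p)-F(q)+\mathrm DF(p)[v]\rangle\ge f(p)+\langle g,v\rangle-3G\delta .
\]
The resulting inequality is affine in $g$, so it holds for all $g\in\partial_\delta f(p)$. Choose $g$ with $\|g\|\le\epsilon$.
\end{proof}

In two important cases, the overhead is only polylogarithmic in $\kappa$. The second case uses a counting argument for interpolating mixed data, in the spirit of \cite{ALRS}.

\begin{proposition}\label{prop:attained}
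Under Assumptions~\ref{A1} and~\ref{A2}, suppose that (a) each evaluation returns $F(p)$, or (b) $h(u)=\max_iu_i$. Then a deterministic method finds a $(\delta,\epsilon)$-stationary point with $\mathcal O\big((1+T)m^3n^6\ln^7(n\kappa)\big)$ evaluations.
\end{proposition}
\begin{proof}
Use normalized units, take $J=\lceil\log_3\ln\kappa\rceil$, and write $r=r_j$ with $j\ge1$. We show that $\mathcal O(m^3n^2)$ evaluations yield a point $y$ that minimizes $f+\theta_jd(p,\cdot)$ on $B(p,r)$ up to an error $7r^3$.

This suffices. Since $7r^3<\beta r_{j-1}$, the first inequality in \eqref{eq:ekeland} shows that any $(j-1)$-step from $y$ lies outside $B(p,r)$ and is a $j$-step from $p$. Each level then calls the next one only once. A $J$-step costs $Q_0+\mathcal O(Jm^3n^2)$ evaluations, and $\mathcal O((1+T)J^{3/2})$ calls are needed.

Let $P=(n+1)(n+2)/2$. Fix $m^2P$ points $w_l$ in the unit ball of $\mR^n$ such that any $P$ of them determine a quadratic polynomial; generic points have this property. For $y\in B(p,r)$, identify $\Tan_y\cM$ with $\mR^n$ and consider the sample points $\exp_y(tw_l)$.

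Suppose that $\psi$ has a $1$-Lipschitz Hessian and agrees with $F_i$ at $P$ sample points. By Lemma~\ref{lem:taylor}, the Taylor polynomial of $\psi-F_i$ at $y$ is at most $t^3/3$ in absolute value at the corresponding vectors $tw_l$. Its coefficients are therefore $\mathcal O(t)$, with a constant depending only on the $w_l$. Since $B(p,r)\subset B(y,2r)$ and $(2r)^3/3<3r^3$, we can fix $t>0$ in advance so that $2\kappa t\le r^3$ and every such $\psi$ satisfies
\begin{equation}\label{eq:interp}
|\psi-F_i|\le3r^3\quad\text{on }B(p,r).
\end{equation}

In case (a), choose such a function $\psi_i$ for each $i$, with $y=p$. Minimizing $h(\psi_1,\dots,\psi_m)+\theta_jd(p,\cdot)$ gives the required point.

In case (b), to \emph{decode at $y$} means to evaluate $f$ at all sample points and choose a function $\psi$ with $1$-Lipschitz Hessian that agrees with $f$ at $mP$ of them. One exists, since some component of $F$ qualifies. For any such choice, there is an index $i$ with $\psi=f=F_i$ at $P$ sample points. For that index, \eqref{eq:interp} holds and $F_i(y)\ge f(y)-r^3$.

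Decode first at $p$. Let $\mu$ be the maximum of the functions decoded so far, so that $\mu\le f+3r^3$ on $B(p,r)$. Let $y$ minimize $\mu+\theta_jd(p,\cdot)$ on this ball. If $f(y)\le\mu(y)+4r^3$, then $y$ is as required. Otherwise decode at $y$ and repeat. The index obtained satisfies $F_i(y)>\mu(y)+3r^3$, so by \eqref{eq:interp} it is new. Thus at most $m$ decodings occur.
\end{proof}

\subsection{Lower bounds}

For general $h$, each level of the recursion must cost a factor of about $m$.

\begin{theorem}\label{thm:lower}
Fix an integer $J\ge1$. Let $k$ be a sufficiently large integer, $K=2^k$, and $\epsilon=K^{-(3^J-1)}$. There are dimensions $n=\mathcal O_J(k^2)$ and $K\le m=\mathcal O_J(k^2K)$, one function $h$, and finitely many maps $F_\sigma\colon\mR^n\to\mR^m$ with the following properties.
\begin{enumerate}
\item[(a)] Assumptions~\ref{A1} and~\ref{A2} hold with $p_0=0$ and $L=G=\Delta=1$.
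\item[(b)] For every randomized algorithm making at most $K^{J-1}\epsilon^{-3/2}-2$ evaluations, there is a $\sigma$ for which its output is $(\epsilon,\epsilon)$-stationary for $h\circ F_\sigma$ with probability less than $1/4$.
\end{enumerate}
This remains true if each evaluation reveals the germ of $h\circ F_\sigma$ at the query point.
\end{theorem}

The hard function simulates a binary counter whose increments are protected by random passwords. Put $\lambda=(3^J-1)/2$. We work in normalized units, in which the target accuracy is $1$, the radius is $\delta=K^{-\lambda}$, and the allowed gap is $K^{3\lambda}$. The components of $F$ must be bounded by $K^{3\lambda}$ at the origin, and their derivatives of order $j=1,2,3$ by $K^{(3-j)\lambda}$. Asymptotic notation refers to $k\to\infty$ with $J$ fixed.

\medskip\noindent\emph{The tree and its scales.} Let
\[
S=J+3\lambda-1,\qquad D=kS,\qquad b=2D+2,\qquad n=Db,
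\]
and write $x=(x_1,\dots,x_D)$ with $x_i\in\mR^b$. Take a complete binary tree with leaves at height $1$ and root at height $D$. Height $i$ belongs to \emph{layer} $g(i)=\lceil i/k\rceil\in\{1,\dots,S\}$. Define $W_0=0$, $s_1=20\delta$, and
\[
W_i=2W_{i-1}+14s_{g(i)},\qquad w_g=W_{gk},\qquad s_{g+1}=n^2w_g^{1/3}.
\]
For large $k$ the scales $s_g$ are nondecreasing. Since $w_g=Kw_{g-1}+14(K-1)s_g$, we have $w_g=K^{e_g+o(1)}$, where $e_1=1-\lambda$ and $e_{g+1}=1+\max\{e_g,e_g/3\}$. Thus $e_g=(3-3^{J-g+1})/2$ for $g\le J$, and $e_g=g-J$ for $g\ge J$. In particular, for $1\le g\le S$,
\begin{equation}\label{eq:scales}
w_g\le K^{3\lambda-1+o(1)},\qquad s_g/s_1\le K^{2\lambda-2/3+o(1)},\qquad w_g/s_g\le K^{2\lambda-1/3+o(1)}.
\end{equation}

\noindent\emph{The objective.} Each node $\nu$ has a password $\sigma_\nu\in\{\pm1\}^b$. Let $\nu$ have height $i$, left child $\nu^-$ and right child $\nu^+$, and put $s=s_{g(i)}$. Its \emph{score} $t_\nu(x)$ is the projection of $\min_l\sigma_{\nu,l}x_{i,l}/s$ onto $[-7,7]$. With $\chi_a(t)=\min\{1,(t-a)_+\}$, define
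\begin{align}
\Gamma_\nu&=\chi_5(t_\nu)\,\Gamma_{\nu^+},\notag\\
R_\nu&=s(t_\nu+7)\max\{\Gamma_{\nu^-},\chi_1(t_\nu)\}+\chi_3(t_\nu)W_{i-1}+(1-\chi_3(t_\nu))R_{\nu^-}+\chi_5(t_\nu)R_{\nu^+}.\label{eq:R}
\end{align}
The missing children of a leaf have $\Gamma=1$ and $R=0$. By induction, $0\le\Gamma_\nu\le1$ and $0\le R_\nu\le W_i$. Note that $\Gamma_\nu$ depends only on the scores along the rightmost path starting at $\nu$. Set
\[
f_\sigma(x)=2\sqrt b\,\big(\Pi(x)-R_{\rm root}(x)\big),\qquad\Pi(x)=\sum_{i,l}\big(|x_{i,l}|-7s_{g(i)}\big)_+ .
\]
The initial gap is at most $2\sqrt b\,w_S\le K^{3\lambda}$.

Each $\Gamma_\nu$ is $(D/s_1)$-Lipschitz, and the weights of $R_{\nu^-}$ and $R_{\nu^+}$ in \eqref{eq:R} sum to at most one. Hence each height in layer $g$ adds at most $1+14Ds_g/s_1+2w_g/s_g$ to the Lipschitz constant of $R$. By \eqref{eq:scales},
\begin{equation}\label{eq:lip}
f_\sigma\text{ is }K^{2\lambda-1/3+o(1)}\text{-Lipschitz}.
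\end{equation}

Number the nodes $\nu_1,\dots,\nu_N$, with $N=2^D-1$, so that each node comes after its left subtree and before its right subtree. We say that $x$ \emph{hits} $\nu$ if $t_\nu(x)>0$.

\begin{lemma}\label{lem:stat}
Every $(\delta,1)$-stationary point of $f_\sigma$ hits $\nu_N$.
\end{lemma}
\begin{proof}
Suppose that $x$ does not hit $\nu_N$. On $U=B(x,2\delta)$, each ratio $x_{i,l}/s_{g(i)}$ changes by at most $0.1$. Walk down from the root. At a node $\alpha$, turn left if $t_\alpha(x)\le2.5$, turn right if $t_\alpha(x)\ge6.5$, and stop otherwise. The walk cannot turn right at all $D$ heights. Let $\nu$ be the node where it stops or, if it never stops, the last node where it turns left.

Then $t_\nu(x)<6.5$. Also $\max\{\Gamma_{\nu^-},\chi_1(t_\nu)\}=1$ on $U$: in the first case $t_\nu>2$ on $U$, and in the second case all later turns are to the right.

Let $\nu$ have height $i$ and scale $s$. Define $v$, supported on block $i$, by $v_{i,l}=\sigma_{\nu,l}$ if $\sigma_{\nu,l}x_{i,l}<6.75s$, and $v_{i,l}=0$ otherwise. Throughout $U$, the minimum defining $t_\nu$ is attained at a selected coordinate, and all selected coordinates satisfy $\sigma_{\nu,l}x_{i,l}<7s$.

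Move inside $U$ with velocity $v$. Then $\Pi$ does not increase, and $R_\nu$ and $\Gamma_\nu$ do not decrease. While the unprojected score is below $-7$, $\Pi$ decreases at rate at least $1$. Otherwise $t_\nu$ increases at rate $1/s$, so $R_\nu$ increases at rate at least $1$.

The scores of the ancestors $\alpha$ of $\nu$ do not change along this motion. If $s'$ is the scale of $\alpha$, then on $U$ we have
\begin{align*}
R_\alpha&=s'(t_\alpha+7)\max\{\Gamma_{\alpha^-},\chi_1(t_\alpha)\}+R_{\alpha^-},&\Gamma_\alpha&=0&&\text{at a left turn},\\
R_\alpha&=s'(t_\alpha+7)+\text{const}+R_{\alpha^+},&\Gamma_\alpha&=\Gamma_{\alpha^+}&&\text{at a right turn}.
\end{align*}
Hence $R_{\rm root}$ increases at least as fast as $R_\nu$. Every gradient of $f_\sigma$ in the interior of $U$ therefore has inner product at most $-2\sqrt b$ with $v$. Since $\|v\|\le\sqrt b$, every element of $\partial_\delta f_\sigma(x)$ has norm at least $2$.
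\end{proof}

Let $f_\sigma^{(j)}$ be obtained from $f_\sigma$ by replacing the scores of $\nu_{j+1},\dots,\nu_N$ with zero. It depends only on the first $j$ passwords.

\begin{lemma}\label{lem:chain}
If $1\le j\le N$ and $x$ hits none of $\nu_j,\dots,\nu_N$, then $f_\sigma=f^{(j)}_\sigma$ near $x$.
\end{lemma}
\begin{proof}
Near $x$, the scores of $\nu_j,\dots,\nu_N$ are below $1$. Replace those of $\nu_{j+1},\dots,\nu_N$ with zero, one at a time. When $\nu$ is treated, its predecessor $\nu'$ in the numbering has $\chi_5(t_{\nu'})=0$.

If $\nu$ is not a leaf, then $\nu'$ ends the rightmost path from $\nu^-$. So $\Gamma_{\nu^-}=0$, and $R_\nu=R_{\nu^-}$ and $\Gamma_\nu=0$ both before and after the replacement. If $\nu$ is a leaf, it lies in the right subtree of $\nu'$, whose contribution is multiplied by $\chi_5(t_{\nu'})=0$. In neither case does $R_{\rm root}$ change.
\end{proof}

It remains to write $f_\sigma$ in the form \eqref{eq:main}. There are about $K^S$ passwords, but only about $K$ components are available. The map $F_\sigma$ will display only the passwords that matter at the current point.

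\begin{lemma}\label{lem:comp}
There are a function $h$ and maps $F_\sigma$ with $f_\sigma=h\circ F_\sigma$ for all $\sigma$, where $h$ is $1$-Lipschitz for $\|\cdot\|_\infty$, $K\le m\le n(1+SK)$, and $F_\sigma$ obeys the required bounds.
\end{lemma}
\begin{proof}
Let $\nu$ be a \emph{top node} of layer $g$, that is, a node of height $gk$. Its \emph{table} is a sign vector that lists, in a fixed order, the following data for each node $\alpha$ of layer $g$ in the subtree of $\nu$: the password of $\alpha$, and the passwords on the whole rightmost path from $\alpha^-$. The length of the table depends only on $g$ and lies between $K$ and $Kn$.

The \emph{cell} of $\nu$ is the set of points $x$ such that every proper ancestor $\alpha$ has $t_\alpha(x)\le4$ if $\nu$ is in its left subtree, and $t_\alpha(x)\ge5$ if $\nu$ is in its right subtree. For $g<S$, the cells of distinct top nodes are at distance at least $s_{g+1}$, as the score of their lowest common ancestor shows.

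For $g<S$, consider the map that equals the table of $\nu$ within distance $s_{g+1}/3$ of the cell of $\nu$, and is zero elsewhere. Convolve it with a product of one-dimensional mollifiers of radius $s_{g+1}/(3\sqrt n)$. The result $Z_g^\sigma$ has entries in $[-1,1]$ and equals the table of $\nu$ on the cell of $\nu$. The $j$-th derivatives of its entries have norm at most $(Cn/s_{g+1})^j$ for $j\le3$. Let $Z_S^\sigma$ be constant and equal to the table of the root.

Put $A_g=2\sqrt b\,w_g$ and
\[
F_\sigma(x)=\big(K^{2\lambda}x,\ 2A_1Z_1^\sigma(x),\ \dots,\ 2A_SZ_S^\sigma(x)\big).
\]
For large $k$ we have $2A_g\le K^{3\lambda}$. For $j=1,2,3$, the $j$-th derivatives of the entries of $2A_gZ_g^\sigma$ are bounded by
\begin{equation}\label{eq:der}
4\sqrt b\,(C/n)^j\,w_g^{1-j/3}\le w_g^{1-j/3}\le K^{(3-j)\lambda}.
\end{equation}
Thus $F_\sigma$ obeys the required bounds.

We claim that, for all $\sigma$, $\sigma'$ and $x$,
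\begin{equation}\label{eq:key}
|f_\sigma(x)-f_{\sigma'}(x)|\le\max_gA_g\|Z_g^\sigma(x)-Z_g^{\sigma'}(x)\|_\infty .
\end{equation}
Descend through the layers, keeping a top node $\nu$ whose cell contains $x$ for both $\sigma$ and $\sigma'$, and for which
\[
|R^\sigma_{\rm root}(x)-R^{\sigma'}_{\rm root}(x)|\le|R^\sigma_\nu(x)-R^{\sigma'}_\nu(x)|.
\]
The root qualifies. Let $\nu$ be in layer $g$. If its two tables differ, the left side of \eqref{eq:key} is at most $A_g$ and the right side is at least $2A_g$.

Suppose that the tables agree. At every node $\alpha$ of layer $g$ in the subtree of $\nu$, the score and the first two terms of \eqref{eq:R} are then the same for $\sigma$ and $\sigma'$. So the difference of the two values of $R_\alpha(x)$ is a multiple in $[0,1]$ of the difference at $\alpha^-$ if $t_\alpha(x)\le4$, and of the difference at $\alpha^+$ if $t_\alpha(x)\ge5$. It vanishes if $4<t_\alpha(x)<5$ or if $\alpha$ is a leaf. Following these children, we either find that the difference is zero or reach a qualifying top node of layer $g-1$. This proves \eqref{eq:key}.

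By \eqref{eq:scales}, \eqref{eq:lip} and \eqref{eq:der}, the function $f_{\sigma'}$ and all entries of $A_gZ_g^{\sigma'}$ are $(K^{2\lambda}/4)$-Lipschitz for $\|\cdot\|_\infty$ when $k$ is large. Together with \eqref{eq:key}, this gives
\begin{align*}
|f_\sigma(x)-f_{\sigma'}(x')|&\le\max_gA_g\|Z_g^\sigma(x)-Z_g^{\sigma'}(x')\|_\infty+\tfrac12K^{2\lambda}\|x-x'\|_\infty\\
&\le\|F_\sigma(x)-F_{\sigma'}(x')\|_\infty .
\end{align*}
Hence $h(F_\sigma(x)):=f_\sigma(x)$ is well defined and $1$-Lipschitz on the union of the ranges of the $F_\sigma$. Extend it to $\mR^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (a) follows from Lemma~\ref{lem:comp} and the gap bound, after returning to the original units.

For (b), draw the passwords independently and uniformly, and fix the random seed of the algorithm. Count the output as a last query. Since $2^D=K^{J-1}\epsilon^{-3/2}$, there are at most $N$ queries.

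Consider the simulated run in which query $j$ is answered with $f_\sigma^{(j)}$, extending the algorithm arbitrarily to inconsistent histories. Query $j$ is then independent of the passwords of $\nu_j,\dots,\nu_N$. It hits each of these nodes with probability at most $2^{-b}$. With probability at least $1-N^22^{-b}>3/4$, no such hit occurs for any $j$. In that event the simulated run is the true run by Lemma~\ref{lem:chain}, and its output is not stationary by Lemma~\ref{lem:stat}. Averaging over the seed gives the required $\sigma$.
\end{proof}

We now combine the two bounds. Take $L=G=\Delta=1$ and $\delta=\epsilon$. For $\gamma\ge0$, let $a(\gamma)$ be the infimum of the numbers $a$ for which there is a constant $c$ such that
\[
c\,m^a\,\big(n\ln(3/\epsilon)\big)^c\,\epsilon^{-3/2-\gamma}
\]
evaluations suffice for all $n$, $m$, $\epsilon$, $\cM$ and $h$. One may use either deterministic algorithms or randomized algorithms with success probability $1/2$.

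\begin{corollary}\label{cor:degree}
We have $a(0)=+\infty$, and for $0<\gamma\le1/3$,
\[
\log_3(1/\gamma)-3\ \le\ a(\gamma)\ \le\ \log_3(1/\gamma)+6 .
\]
\end{corollary}
\begin{proof}
Here $\kappa=16\epsilon^{-4}$, so Theorem~\ref{thm:upper} with $J=\lceil\log_3(4/\gamma)\rceil$ gives the upper bound. In Theorem~\ref{thm:lower}, $m=K^{1+o(1)}$ and $n\ln(3/\epsilon)=K^{o(1)}$. Hence $a(\gamma)\ge J-1-\gamma(3^J-1)$ for every $J\ge1$. Take $J=\lfloor\log_3(1/\gamma)\rfloor$ if $\gamma>0$, and let $J\to\infty$ if $\gamma=0$.
\end{proof}

\section{Descent Directions from Function Values}

This section proves Proposition~\ref{prop:base}. Finite differences at prescribed points need not approximate any subgradient of a Lipschitz function. We replace them with a test that rules out a half-space of directions.

A vector $v$ with $\|v\|\le1$ is a \emph{descent vector} of a function $\psi$ on a convex set $U\subset\mR^n$ if
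\[
\psi(y+tv)\le\psi(y)-\tfrac34t\quad\text{whenever }t\ge0\text{ and }y,\,y+tv\in U .
\]
Throughout this section,
\[
\Lambda=2\kappa,\qquad M=\lceil32n\Lambda\rceil,\qquad\eta=\frac1{24(n+1)},\qquad\zeta=\frac{M^{-\log_2(32\Lambda)}}{8(n+1)} .
\]
Note that $\ln(1/\zeta)=\mathcal O(\ell^2)$.

\subsection{A certificate that excludes directions}

Suppose that a known function $\mu$ fails to descend along $u$. The next lemma produces a measure on which approximate agreement with $\mu$ separates $u$ from all descent vectors. The permitted fraction $\eta$ of disagreement does not depend on $\Lambda$, and this is what keeps the test cheap.

\begin{lemma}\label{lem:cert}
Let $\mu$ be $\Lambda$-Lipschitz on $B=B(y_0,2\tau)\subset\mR^n$. Let $\|u\|\le1$ and $\mu(y_0+\tau u)-\mu(y_0)\ge-3\tau/8$. Then there is a probability measure $\pi$ on $B$ such that $u\notin\conv\mathcal D$, where $\mathcal D$ is the set of all descent vectors on $B$ of all continuous functions $\psi$ with
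\begin{equation}\label{eq:agree}
\pi\{y:|\psi(y)-\mu(y)|>\zeta\tau\}<\eta .
\end{equation}
\end{lemma}
\begin{proof}
Define the excess slope
\[
e(y,t)=\frac{\mu(y+tu)-\mu(y)}t+\frac12 .
\]
Then $e(y_0,\tau)\ge1/8$, and $e\le2\Lambda$ everywhere. Put $\xi=1/(32\Lambda)$ and $t_i=\tau M^{-i}$.

Suppose that $y_i$ satisfies $a_i:=e(y_i,t_i)\ge2^i/8$ and $B(y_i,2t_i)\subset B$, as $y_0$ does. Let $s=t_{i+1}$ and
\[
Y=y_i+Z+Isu,
\]
where $Z$ is uniform on $B(0,\xi t_i)$ and $I$ is independent and uniform on $\{0,\dots,M-1\}$. Then $B(Y,2s)\subset B(y_i,2t_i)$. Telescoping over $I$ gives
\[
\mathbb E\,e(Y,s)=\mathbb E\,e(y_i+Z,t_i)\ge a_i-2\Lambda\xi\ge a_i/2 .
\]
If some point $y$ in the support of $Y$ has $e(y,s)>2a_i$, take it as $y_{i+1}$ and continue. Since $e\le2\Lambda$, this process ends at an index $i\le\log_2(16\Lambda)$. At that index $e(Y,s)\le2a_i$ always, so
\begin{equation}\label{eq:quarter}
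\mathbb P\{e(Y,s)>0\}\ge\tfrac14,\qquad s\ge8(n+1)\zeta\tau .
\end{equation}

Let $\pi$ be the law obtained from that of $Y$ by enlarging the radius of $Z$ to $\xi t_i+s$. It is supported in $B$. For $\|z\|\le s$, the law of $Y+z$ is bounded by $(1+s/(\xi t_i))^n\pi\le(1+1/n)^n\pi\le3\pi$.

Suppose that $u\in\conv\mathcal D$. By Carath\'eodory's theorem, $u=\sum_{j=0}^n\lambda_jv_j$ is a convex combination in which $v_j$ is a descent vector of some $\psi_j$ satisfying \eqref{eq:agree}. Put $z_j=s\sum_{l<j}\lambda_lv_l$, so that $\|z_j\|\le s$ and $z_{n+1}=su$. With probability greater than $1-6(n+1)\eta=3/4$, every $\psi_j$ is within $\zeta\tau$ of $\mu$ at both $Y+z_j$ and $Y+z_{j+1}$. In that event, summing the $n+1$ descent inequalities gives
\[
\mu(Y+su)-\mu(Y)\le-\tfrac34s+2(n+1)\zeta\tau\le-\tfrac12s .
\]
Thus $e(Y,s)\le0$ with probability greater than $3/4$, which contradicts \eqref{eq:quarter}.
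\end{proof}

\subsection{The procedure at the smallest radius}

Let $B(p,1)\subset\Omega$, identify $\Tan_p\cM$ with $\mR^n$, and put $U=B(0,4r_0)$ and $\hat f=f\circ\exp_p$. By \eqref{eq:norm} and Lemma~\ref{lem:jacobi}, $\exp_p$ is a local diffeomorphism on $U$ and increases lengths by a factor of at most $2$. Hence admissible functions pull back to $\Lambda$-Lipschitz functions on $U$. Moreover, for almost every $y\in U$,
\begin{equation}\label{eq:pull}
\|\nabla\hat f(y)-\PT_y^{-1}\grad f(\exp_py)\|\le\kappa^2\|y\|^2\le\tfrac1{16}.
\end{equation}

\begin{lemma}\label{lem:ball}
If $p$ is not $(\delta,1)$-stationary, then the set of descent vectors of $\hat f$ on $U$ contains a ball of radius $1/(16\Lambda)$.
\end{lemma}
\begin{proof}
By separation, there is a unit vector $w$ with $\langle g,w\rangle\le-1$ for all $g\in\partial_\delta f(p)$. Let $\|v-\frac78w\|\le1/(16\Lambda)$, so that $\|v\|\le1$. Since $4r_0\le\delta$, inequality \eqref{eq:pull} gives
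\[
\langle\nabla\hat f,v\rangle\le-\tfrac78\cdot\tfrac{15}{16}+\tfrac1{16}<-\tfrac34
\]
almost everywhere on $U$. Integrate along almost every line parallel to $v$, and use continuity.
\end{proof}

Let $\tau$ be the largest number of the form $2^{-i}r_0$, with $i\ge0$ an integer, such that $192\tau^2\le\zeta$. Set $\omega=(4\tau)^3$. Then $3\omega\le\zeta\tau\le\tau/8$ and $\ln(1/\tau)=\mathcal O(\ell^2)$. Below, mismatches and updates refer to $\hat f$.

\begin{mdframed}
\textbf{Algorithm 2: $\Desc_0(p)$}\\[0.2cm]
\textbf{Step 0.} Let $V$ be the unit ball of $\Tan_p\cM$.\\
\textbf{Step 1.} If $\vol V<\vol B(0,1/(16\Lambda))$, declare $p$ stationary. Otherwise let $u$ be the centroid of $V$. If $\hat f(r_0u)\le\hat f(0)-r_0/4$, return $\exp_p(r_0u)$.\\
\textbf{Step 1.1.} By bisection on the segment $[0,r_0u]$, find $y_0$ with $\hat f(y_0+\tau u)-\hat f(y_0)>-\tau/4$. Let $\cH$ consist of the functions $g\circ\exp_p$ on $B=B(y_0,2\tau)$, for $g\in\cH(\exp_py_0,4\tau)$. Update $\cH$ at $y_0$ and $y_0+\tau u$.\\
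\textbf{Step 1.2.} Let $\mu$ be the median of $\cH$, and take $\pi$ and $\mathcal D$ from Lemma~\ref{lem:cert}. Choose a smallest set $X\subset B$ that meets each of the sets $\{|g-\mu|>2\omega\}$, $g\in\cH$, whose $\pi$-measure is at least $\eta$.\\
\textbf{Step 1.3.} Evaluate $\hat f$ on $X$. If $X$ contains a mismatch, update $\cH$ there and go to Step 1.2.\\
\textbf{Step 2.} Intersect $V$ with a closed half-space that contains $\mathcal D$ and has $u$ on its boundary. Go to Step 1.
\end{mdframed}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
We first check that every step can be carried out. The bisection succeeds because, if the difference quotient on an interval exceeds $-1/4$, so does the quotient on one of its halves. We have $B\subset U$ and $\exp_p(B)\subset B(\exp_py_0,4\tau)\subset\Omega$. By Lemma~\ref{lem:net}, some $g^*\in\cH$ is within $\omega$ of $\hat f$ on $B$, and $1+\log_2|\cH|=\mathcal O(E)$. After Step 1.1, every median is $\Lambda$-Lipschitz and satisfies
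\[
\mu(y_0+\tau u)-\mu(y_0)\ge-\tau/4-2\omega\ge-3\tau/8 .
\]
So Lemma~\ref{lem:cert} applies, and the half-space in Step 2 exists because $u\notin\conv\mathcal D$.

Next we check correctness. A point returned in Step 1 is a $0$-step. When Step 2 is reached, $X$ contains no mismatch, so $|g^*-\mu|\le2\omega$ on $X$. By the choice of $X$, the set $\{|g^*-\mu|>2\omega\}$ has $\pi$-measure less than $\eta$. Since $3\omega\le\zeta\tau$, the function $\hat f$ satisfies \eqref{eq:agree}. Hence $\mathcal D$ contains all descent vectors of $\hat f$ on $U$, and none of them is ever removed from $V$. By Lemma~\ref{lem:ball}, a declaration of stationarity is correct.

Finally we count evaluations. A sample of $\lceil(1+\ln|\cH|)/\eta\rceil$ independent points from $\pi$ meets all the sets in Step 1.2 with positive probability. Therefore $|X|=\mathcal O(nE)$. By Lemma~\ref{lem:halving}, Step 1.3 is executed $\mathcal O(E)$ times for each centroid, and the bisection costs $\mathcal O(\ell^2)$ evaluations. Each cut multiplies $\vol V$ by at most $1-1/e$, so there are $\mathcal O(n\ell)$ centroids. The total is $\mathcal O(n^2\ell E^2)=\mathcal O(E^3)$.
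\end{proof}

\section{Conclusion}

For known Lipschitz functions of unknown smooth maps, a deterministic subdifferential-free method exists on every complete Riemannian manifold, and its evaluation exponent can be brought arbitrarily close to $3/2$. The price of the exponent $3/2+\gamma$ is a polynomial of degree $\log_3(1/\gamma)+\mathcal O(1)$ in the number of hidden components, and no algorithm avoids that price.

The results have limits. The method needs the constants $L$, $G$ and $\Delta$, whereas the smooth method of \cite{LSYZ} is adaptive, and its arithmetic cost is not controlled. The outer function in Theorem~\ref{thm:lower} depends on $\epsilon$ and need not be convex. We do not know whether the exponent $3/2$ is attained for all convex $h$, or for which outer functions it can be approached in polynomial time.

\end{document}
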